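# A Sharp Hold-Duration Threshold for Coarse-Grained Speed Advisories in Long String-Unstable Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In advisory autonomy, a human driver holds an advised speed for $\delta$ seconds, in the hope of matching what an automated vehicle (AV) could do for the traffic behind. This paper determines when that hope is justified for a basic task: raising the speed of $N$ identical, noise-free, string-unstable drivers while all relative speeds and spacing errors stay below a sufficiently small tolerance, independent of $N$. The drivers obey a nonlinear analytic car-following law, such as the Intelligent Driver Model (IDM). There is a sharp threshold $\delta^*=2\pi/\omega^*$, where $\omega^*$ is the upper edge of the frequencies they amplify. For $\delta<\delta^*$, the optimal transition time is $\Theta(N)$, as it is for an AV, and one advice profile serves all holds up to any fixed bound below $\delta^*$. For $\delta>\delta^*$, every speed-advice policy needs time exponential in $N$, even if it observes the full state and chooses its own update times, at least $\delta$ apart. For periodically updated, nondecreasing advice, we find the exact exponent in the limit of small tolerance. For the IDM parameters and speed range of a standard ring benchmark, $\delta^*\approx14$ seconds.

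## I. Introduction

A single automated vehicle can improve the flow of many human-driven ones [1]. Advisory autonomy seeks the same benefit by sending instructions to a human driver [2]. People cannot follow rapidly changing commands, so each instruction persists for a *hold duration* $\delta$.

Cho, Li, Kim and Wu [3] ask whether such advice can match an AV at the level of the whole traffic system. They train policies for holds from 0.1 to 40 seconds and transfer them between holds. Their analysis assumes that the best attainable performance does not depend on $\delta$. Training alone cannot test this assumption, because a poor result may be due either to the learner or to the task.

This paper answers the question for one task, directly from the nonlinear dynamics. A guided vehicle must lead $N$ drivers from a slow uniform flow to a faster one without creating waves. The drivers are string unstable: they amplify all frequencies in a band $(0,\omega_c)$. Each update of the advice gives the platoon a small kick, and regular kicks have frequency $2\pi/\delta$. This suggests a threshold at which that frequency enters the band.

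Linearization proves neither side of this threshold. For short holds, nonlinear terms keep feeding the low frequencies, which can be amplified exponentially along the platoon. For long holds, a policy might use irregular timing, or the nonlinearity itself, to cancel its own kicks. We show that the threshold is nevertheless exact.

For identical, noise-free drivers with an analytic car-following law, and for a small wave tolerance, our contributions are the following.

- **Short holds match an AV in order of magnitude.** Below an explicit $\delta^*$, the optimal transition time is $\Theta(N)$ for both held speed advice and an AV. One profile transfers zero-shot across every range $(0,\bar\delta]$ with $\bar\delta<\delta^*$.
- **Long holds are exponentially slower.** Above $\delta^*$, the optimal time under held speed advice is $e^{\Theta(N)}$. The lower bound concerns trajectories, so no feedback law or learning method avoids it.

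## II. Related Work

### A. Advisory Autonomy

Sridhar and Wu [2] introduced piecewise constant driving advice. The closest theoretical work is that of Li, Dong and Wu [4], who give sufficient Lyapunov conditions for held feedback to stabilize a linearized ring road. Transfer between holds is studied in [3], and [5] treats source selection as a covering problem. To our knowledge, a hold threshold with bounds on both sides has not been proved for a nonlinear car-following model.

### B. Smoothing Traffic with One Vehicle

Stabilization of a ring by one continuously controlled vehicle is analyzed in [6], [7]. Linear string stability is surveyed in [8]. Nishi [9] uses it to derive conditions under which a jam-absorbing maneuver causes no secondary jam. Here the entire maneuver may take place at string-unstable speeds.

### C. Analytical Tools

Keeping a command away from harmful frequencies is the idea behind input shaping [10]. Analyticity plays a similar role in slow passage through an instability [11]. Our upper bound uses Nagumo's shrinking-domain estimates, as in proofs of the Cauchy–Kovalevskaya theorem [12]. Our lower bound combines Ingham's kernel [13] with a discrete form of the logarithmic convexity method of Agmon and Nirenberg [14]. We prove the versions we need.

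## III. Coarse-Grained Control

### A. Platoon Dynamics

Vehicle $0$ is guided, and vehicles $1,\dots,N$ follow it in one lane. Vehicle $n$ has speed $v_n$ and gap $s_n$ to the vehicle ahead. The guided driver approaches the advised speed $u$ with a response time $\tau>0$:

$$
\tau\dot v_0=u-v_0,\qquad \dot s_n=v_{n-1}-v_n,\qquad \dot v_n=F(s_n,\,v_{n-1}-v_n,\,v_n)\quad(1\le n\le N).\tag{1}
$$

The equilibrium gap $S(w)$ at speed $w$ satisfies $F(S(w),0,w)=0$. *Uniform flow at $w$* means $u=v_n=w$ and $s_n=S(w)$ for all $n$. We fix a speed range $I=[v_-,v_+]$ with $v_-<v_+$, and write $v_{-1}=u$.

### B. Guidance Types

An AV may use any bounded measurable $u$. Held advice is right-continuous and piecewise constant. We call it:

- *$\delta$-held* if any two jumps are at least $\delta$ apart;
- a *$\delta$-staircase* if it is nondecreasing and jumps only at multiples of $\delta$.

The first class allows jumps of either sign at irregular, state-dependent times.

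## IV. The Hold-Duration Threshold

### A. Problem Definitions

**Definition 1 (Calm traffic).** The platoon is *$\varepsilon$-calm* at a given time if

$$
|v_{n-1}-v_n|\le\varepsilon,\quad \operatorname{dist}(v_n,I)\le\varepsilon\quad(0\le n\le N),\qquad |s_n-S(v_n)|\le\varepsilon\quad(1\le n\le N).
$$

**Definition 2 (Transition time).** An *$\varepsilon$-maneuver* is a solution of (1) on $\mathbb R$ that is always $\varepsilon$-calm and equals uniform flow at $v_-$ at all sufficiently early times. Its *transition time* is at most $T$ if, for some $t_0$, all of $v_0,\dots,v_N$ are within $\varepsilon$ of $v_-$ for $t\le t_0$ and within $\varepsilon$ of $v_+$ for $t\ge t_0+T$.

Let $T_N^{\rm AV}$, $T_N(\delta)$ and $T_N^\uparrow(\delta)$ be the infimal transition times for an AV, for $\delta$-held advice and for $\delta$-staircases. We suppress their dependence on $\varepsilon$. Clearly $T_N^{\rm AV}\le T_N(\delta)\le T_N^\uparrow(\delta)$.

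### B. Modeling Assumptions

**Assumption 1 (Analytic rational driving).** The function $S$ is positive and real analytic near $I$. The law $F$ is real analytic near each point $(S(w),0,w)$, $w\in I$. Its partial derivatives there, in gap, relative speed and speed, satisfy $F_s>0$, $F_d\ge0$ and $F_v<0$.

The IDM [15] satisfies this at speeds strictly between zero and its desired speed. The linearized response of a driver to the speed ahead is

$$
G_w(\omega)=\frac{F_s+iF_d\,\omega}{F_s-\omega^2+i(F_d-F_v)\omega}.
$$

Put $\omega_c(w)=\sqrt{\max\{0,\,2F_s+2F_dF_v-F_v^2\}}$. Comparing the squared moduli of numerator and denominator shows that $|G_w(\omega)|>1$ for $0<|\omega|<\omega_c(w)$, and $|G_w(\omega)|<1$ for $|\omega|>\omega_c(w)$.

**Assumption 2 (String instability).** $\omega^*:=\max_{w\in I}\omega_c(w)>0$.

### C. Main Result

Define the threshold $\delta^*=2\pi/\omega^*$ and the exponents

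$$
\underline\gamma(\delta)=\sup_{w\in I,\ \omega_0>0}\ \min_{\omega_0\le\omega\le\omega_0+2\pi/\delta}\log|G_w(\omega)|,\qquad
\gamma^\uparrow(\delta)=\max_{w\in I,\ k\in\mathbb Z_{\ge1}}\log|G_w(2\pi k/\delta)|.
$$

Then $\underline\gamma\le\gamma^\uparrow$, and each is positive exactly when $\delta>\delta^*$.

**Theorem 1 (Sharp threshold).** Let Assumptions 1 and 2 hold. In each case below, fix the stated parameters. For every sufficiently small $\varepsilon>0$ there are $c,C>0$ such that the bounds hold for all $N\ge1$.

1. If $0<\bar\delta<\delta^*$, then for all $\delta\in(0,\bar\delta]$,
$$cN\le T_N^{\rm AV}\le T_N(\delta)\le T_N^\uparrow(\delta)\le CN.$$
2. If $\delta>\delta^*$ and $0<\gamma<\underline\gamma(\delta)$, then
$$T_N(\delta)\ge c\,e^{\gamma N}.$$
3. If $\delta>\delta^*$ and $0<\gamma<\gamma^\uparrow(\delta)<\gamma'$, then
$$c\,e^{\gamma N}\le T_N^\uparrow(\delta)\le Ce^{\gamma'N}.$$

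Thus, given a long transition time $T$, one guided driver can lead $\Theta(T)$ followers below the threshold and only $\Theta(\log T)$ above it. Appendix D derives Theorem 1 from the next two results.

### D. One Profile for a Range of Hold Durations

Let $U(x)=v_-+(v_+-v_-)\exp(-e^{-x})$.

**Theorem 2 (Zero-shot transfer of a ramp).** Let Assumption 1 hold. Let $\mathcal D\subset(0,\infty)$ be bounded, and let $\lambda\ge1$ satisfy

$$
\lambda>\sup\{|G_w(2\pi k/\delta)|:\ w\in I,\ k\in\mathbb Z_{\ge1},\ \delta\in\mathcal D\}.
$$

For every small $\varepsilon>0$ there are $M,C$ with the following property. Given $N\ge1$, put $\eta=1/(MN\lambda^N)$ and

$$
U_N(t)=\begin{cases}U(\eta t),&\eta t\ge-\log(MN),\\ v_-,&\text{otherwise.}\end{cases}
$$

For every $\delta\in\mathcal D$, the staircase $u(t)=U_N(\delta\lfloor t/\delta\rfloor)$ produces an $\varepsilon$-maneuver with transition time at most $CN\lambda^N$.

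At each update this policy announces the current value of $U_N$, so it need not know $\delta$. Below the threshold we may take $\lambda=1$. If the initial phase, in which all speeds are still within $\varepsilon$ of $v_-$, is also counted, the total time is then $O(N\log N)$. At $\delta=\delta^*$ every $\lambda>1$ is allowed, so the time is subexponential. The proof is in Appendix B.

### E. Speed Locking under Long Holds

The converse assumes nothing about the earlier history of the platoon.

**Theorem 3 (Speed locking).** Let Assumption 1 hold and let $\delta,\gamma>0$. Let $I'\subset I$ and $\Omega\subset(0,\infty)$ be compact intervals of positive length with $|G_w(\omega)|>e^\gamma$ on $I'\times\Omega$. Suppose that either

- (a) $|\Omega|>2\pi/\delta$ and the advice is $\delta$-held; or
- (b) the midpoint of $\Omega$ is a multiple of $2\pi/\delta$ and the advice is a $\delta$-staircase.

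There are $\varepsilon_0,C>0$, depending only on the model and on $\delta,\gamma,I',\Omega$, such that the following holds for $\varepsilon\le\varepsilon_0$. If the platoon is $\varepsilon$-calm and $v_0\in I'$ throughout a compact time interval $J$, then

$$
\int_J|\dot v_0|\,dt\le C\sqrt\varepsilon+C|J|e^{-\gamma N}.
$$

So as long as such a platoon stays calm, the guided vehicle's speed is nearly frozen for an exponentially long time. The proof is in Appendix C.

## V. Implications for the Single-Lane Ring

**Closing the road.** Place the $N+1$ vehicles on a ring with fixed mean gap $\bar s>S(v_+)$. For small $\varepsilon$, calmness gives $s_n\le\bar s$ for every follower. The guided vehicle therefore has a gap of at least $\bar s$, and the maneuvers above are collision-free on the ring.

**Size of the threshold.** The IDM in [3] has acceleration $1$ m/s², comfortable deceleration $1.5$ m/s², minimum gap $2$ m, time headway $1$ s and desired speed $30$ m/s. Take $I=[3.8,4.4]$ m/s, roughly the range between the unguided and best guided ring speeds reported there. Neglecting the very small term $(w/30)^4$ gives

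$$
\frac{2\pi}{\omega_c(w)}\approx\frac{\pi(2+w)}{\sqrt{1+(1-\sqrt{2/3})\,w}},\qquad\text{so}\qquad\delta^*\approx14\text{ s}.
$$

The largest value of $\log|G_w|$ is about $0.036$. This is a linear amplification of about 2 over 21 followers and about 1300 over 200. The theorem is thus consistent with the success of long holds on a 22-vehicle ring, and it warns against extrapolating that success to long platoons.

**Jagged performance.** Suppose $|G_w(\omega)|$ has a unique maximizer $(w_p,\omega_p)$ on $I\times(0,\infty)$. Then $\gamma^\uparrow(\delta)$ attains its maximum exactly at the multiples of $2\pi/\omega_p$. By Theorem 1, a staircase with a longer hold can then be exponentially faster than every staircase with a shorter one. Some jaggedness in $\delta$ can therefore belong to the control problem itself.

## VI. Conclusion

For wave-free speed increases in long platoons, held speed advice matches the linear transition time of an AV below $\delta^*$ and is exponentially slower above it. The threshold is computed from three partial derivatives of the car-following law.

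The model isolates the cost of holding the advice. It has identical drivers and no noise, and Theorem 2 claims no robustness to noise, which a string-unstable platoon amplifies. The lower bounds concern small tolerances and do not restrict maneuvers that accept large waves. Acceleration guidance needs a separate analysis, since a constant acceleration requires no updates. The exact exponent for general $\delta$-held advice, which we bound between $\underline\gamma$ and $\gamma^\uparrow$, remains open.

## Appendix A: Preliminaries

Write the follower equation as $\dot X_n=f(X_n,v_{n-1})$ with $X_n=(s_n,v_n)$, and put $E(w)=(S(w),w)$. The derivatives of $f$ at $(E(w),w)$ are

$$
A(w)=\begin{pmatrix}0&-1\\F_s&F_v-F_d\end{pmatrix},\qquad B(w)=\begin{pmatrix}1\\F_d\end{pmatrix}.
$$

The second component of $(i\omega-A(w))^{-1}B(w)$ is $G_w(\omega)$.

Let $I_r=\{w\in\mathbb C:\operatorname{dist}(w,I)\le r\}$. For small $r$, $E$ extends holomorphically near $I_r$, and $f$ extends near the points $(E(w),w)$, $w\in I_r$. On $I$, the matrix $A$ has negative trace and positive determinant, so it is Hurwitz on $I_r$ for small $r$. Constants $C$ may change from line to line and never depend on $N$.

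The following fact is classical [16].

**Lemma 4 (Slow variation).** There are $r_0,\kappa,C>0$ with the following property. If $w(t)\in I_{r_0}$ is $r_0$-Lipschitz and $|\Delta(t)|\le r_0$, then the transition matrix of $\dot Z=(A(w(t))+\Delta(t))Z$ from $t'$ to $t\ge t'$ has norm at most $Ce^{-\kappa(t-t')}$.

*Proof.* The solution $\Pi(w)$ of $A^*\Pi+\Pi A=-\mathrm{Id}$ is uniformly positive definite and Lipschitz in $w$. The derivative of $Z^*\Pi(w(t))Z$ is at most $-(1-Cr_0)|Z|^2$. ∎

## Appendix B: Proof for Theorem 2

We describe each speed by a slow complex variable and a fast periodic one. Each follower will use up a width of order $1/N$ of the strip of analyticity in the slow variable. Until the last paragraph, constants are independent of $M\ge1$ and of $\delta\in\mathcal D$.

Let $\mathcal W$ be the Banach algebra of $\delta$-periodic functions with norm $\|g\|=\sum_k|\hat g_k|$. Write $\bar g$ for the mean and $\tilde g=g-\bar g$. The shifts $\mathsf S_tg=g(\cdot+t)$ are isometries and are strongly continuous. By its power series, $f$ acts holomorphically on elements of $\mathcal W^3$ near the constants $(E(w),w)$, with bounds independent of $\delta$.

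### 1) One follower

**Lemma 5 (Periodic response).** There are $r>0$, $q<\lambda$ and $C$ such that the following holds whenever $\bar g\in I_r$ and $\|\tilde g\|\le r$. The equation $\dot X=f(X,g)$ has a solution $\mathcal P(g)\in\mathcal W^2$, holomorphic in $g$ and real for real $g$, with $\|D\mathcal P\|\le C$ and $\mathcal P(w)=E(w)$ for constants $w$. Its speed component is $\bar g+\mathcal G(\bar g,\tilde g)$, where $\mathcal G$ has mean zero and

$$
\mathcal G(w,0)=0,\qquad\|D_p\mathcal G(w,p)\|\le q,\qquad\|\partial_w\mathcal G(w,p)\|\le C\|p\|.\tag{2}
$$

*Proof.* Put $w=\bar g$, $p=\tilde g$ and $X=E(w)+Y$. The equation becomes

$$
Y=\int_0^\infty e^{A(w)t}\,\mathsf S_{-t}\big[B(w)p+\mathcal N(w,Y,p)\big]\,dt,
$$

where $\mathcal N$ is holomorphic and vanishes to second order at $(Y,p)=0$. The contraction principle gives a holomorphic solution with $\|Y\|\le C\|p\|$.

The gap is periodic, so $\dot s=g-v$ has mean zero. Hence the mean speed is exactly $w$.

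The operator $D_p\mathcal G(w,0)$ multiplies the $k$th Fourier coefficient, $k\ne0$, by $G_w(2\pi k/\delta)$. Since $G_w(\omega)$ is continuous in $w$ uniformly in real $\omega$, its norm stays bounded away from $\lambda$ for $w$ near $I$. Cauchy estimates on a smaller neighborhood give the remaining bounds. ∎

Let $\Sigma_\rho=\{x\in\mathbb C:|\operatorname{Im}x|<\rho\}$. A map $V:\Sigma_\rho\to\mathcal W$ defines the time signal $V^\flat(t)=V(\eta t)(t)$. A prime denotes $\partial_x$.

**Lemma 6 (Modulated response).** After decreasing $r$, the following holds. Let $V:\Sigma_\rho\to\mathcal W$ be holomorphic and real for real $x$, with $\bar V\in I_r$, $\|\tilde V\|\le r$ and $\eta\|V'\|\le r$ everywhere. Then there is a holomorphic $X:\Sigma_\rho\to\mathcal W^2$, real for real $x$, such that $X^\flat$ solves the follower equation behind $V^\flat$, and

$$
\sup_{\Sigma_{\rho'}}\|X-\mathcal P(V)\|\le C\eta\sup_{\Sigma_{\rho'}}\|V'\|\qquad(0<\rho'\le\rho).
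$$

*Proof.* Put $X=\mathcal P(V)+Z$ and

$$
\Gamma(Z)=f(\mathcal P(V)+Z,V)-f(\mathcal P(V),V)-A(\bar V)Z-\eta(\mathcal P\circ V)'.
$$

Let $\Psi_x(t)$ be the transition matrix from time $-t$ to time $0$ for the coefficient $A(\bar V(x+\eta\,\cdot))$. It is holomorphic in $x$, and $|\Psi_x(t)|\le Ce^{-\kappa t}$ by Lemma 4. By variation of constants, it suffices to solve

$$
Z(x)=\int_0^\infty\Psi_x(t)\,\mathsf S_{-t}\big[\Gamma(Z)(x-\eta t)\big]\,dt.
$$

We have $\|\Gamma(0)\|\le C\eta\|V'\|$ and $\|D\Gamma(Z)\|\le C(r+\|Z\|)$. For small $r$, the right side is a contraction on a small ball of bounded holomorphic maps. Its iterates from $Z=0$ are computed separately on each horizontal line. This gives reality on the real axis and the estimate on every narrower strip. ∎

### 2) The guided vehicle

First use the untruncated advice $u^\circ(t)=U(\eta\delta\lfloor t/\delta\rfloor)$. Write $\{\theta\}=\theta-\delta\lfloor\theta/\delta\rfloor$. The bounded response to $u^\circ$ is $V_0^\flat$, where

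$$
V_0(x)(\theta)=\int_0^\infty\tau^{-1}e^{-t/\tau}\,U\big(x-\eta t-\eta\{\theta-t\}\big)\,dt.
$$

On $\Sigma_1$ we have $\operatorname{Re}e^{-x}\ge|e^{-x}|\cos1$, so $U$ and $U'$ are bounded there. Hence $|V_0(x)(\theta)-U(x)|\le C\eta$ and, almost everywhere,

$$
\partial_\theta V_0=\big(U(x-\eta\{\theta\})-V_0\big)/\tau-\eta\,\partial_xV_0=O(\eta).
$$

Cauchy–Schwarz and Parseval give $\|g\|\le\sup|g|+\delta\sup|\partial_\theta g|$. Thus $V_0$ is a bounded holomorphic map into $\mathcal W$, and

$$
\|V_0-U\|\le C\eta\ \text{ on }\Sigma_1,\qquad\|V_0'-U'\|\le C\eta\ \text{ on }\Sigma_{1/2}.\tag{3}
$$

### 3) Induction along the platoon

Fix $\rho_0\in(0,1/2]$ with $U(\Sigma_{\rho_0})\subset I_{r/2}$. Put

$$
h=\frac{\rho_0}{2N},\qquad\rho_n=\rho_0-nh,\qquad\mu=\eta\lambda^N=\frac1{MN},\qquad\|g\|_n=\max\{|\bar g|,\ \lambda^{N-n}\|\tilde g\|\}.
$$

Then $\|g\|/2\le\|g\|_n\le\lambda^N\|g\|$. For large $M$, we construct holomorphic speeds $V_n$ on $\Sigma_{\rho_n}$, $0\le n\le N$, with

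$$
\|V_n'(x)\|_n\le\frac{C_1}{\sqrt{\rho_n-|\operatorname{Im}x|}},\qquad\|V_n(x)-U(x)\|_n\le\frac{C_2}M.\tag{4}
$$

The case $n=0$ follows from (3), and fixes $C_1$. The constants $C$ below do not depend on $C_2$.

Suppose (4) holds up to $n-1$. On $\Sigma_{\rho_{n-1}-h/2}$ we have $\eta\|V_{n-1}'\|\le C\mu/\sqrt h\le C/M$. For large $M$, Lemma 6 applies on that strip. The speed component of its output is

$$
V_n=\bar V_{n-1}+\mathcal G(\bar V_{n-1},\tilde V_{n-1})+z_n,\qquad\|z_n(x)\|_n\le\frac{C\mu}{\sqrt{\rho_{n-1}-|\operatorname{Im}x|}}.\tag{5}
$$

By (2), $\|\mathcal G(w,p)\|\le\lambda\|p\|$. Hence $\|V_n-U\|_n\le\|V_{n-1}-U\|_{n-1}+\|z_n\|_n$. Summing over the steps so far gives, on $\Sigma_{\rho_n}$,

$$
\|V_n-U\|_n\le C\mu+\sum_{j=1}^n\frac{C\mu}{\sqrt{jh}}\le\frac CM.
$$

This fixes $C_2$ and proves the second bound in (4).

For the first bound, take $x\in\Sigma_{\rho_n}$ and put $\ell=\rho_{n-1}-|\operatorname{Im}x|>h$. Cauchy's estimate on the disc of radius $\ell/2$ about $x$ gives $\|z_n'(x)\|_n\le C\mu\ell^{-3/2}$.

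The derivative of $V_n-z_n$ has mean $\bar V_{n-1}'$. By (2) and (4), the norm of its mean-zero part, multiplied by $\lambda^{N-n}$, is at most

$$
\Big(\frac q\lambda+\frac{CC_2}M\Big)\|V_{n-1}'\|_{n-1}\le\|V_{n-1}'\|_{n-1}
$$

for large $M$. Therefore

$$
\|V_n'(x)\|_n\le C_1\ell^{-1/2}+C\mu\ell^{-3/2}\le C_1(\ell-h)^{-1/2}.
$$

The last step uses $(\ell-h)^{-1/2}-\ell^{-1/2}\ge\frac h2\ell^{-3/2}$ and the smallness of $\mu/h=2/(M\rho_0)$. This completes the induction.

By (4) and Lemmas 5 and 6, we obtain a real solution of (1) with advice $u^\circ$ such that, for all $t$ and $1\le n\le N$,

$$
|u^\circ(t)-U(\eta t)|+|v_0^\circ(t)-U(\eta t)|+|X_n^\circ(t)-E(U(\eta t))|\le C/M.\tag{6}
$$

### 4) Starting from uniform flow

Now use the advice $u$ of the theorem, starting from uniform flow at $v_-$. We have $|u-u^\circ|\le Ce^{-MN}$, and the same bound holds for $|v_0-v_0^\circ|$.

Suppose $b=\sup_t|v_{n-1}-v_{n-1}^\circ|$ is small, and put $D=X_n-X_n^\circ$. Fix a small $r'>0$. While $|D|\le r'$, (6) gives

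$$
\dot D=\big(A(U(\eta t))+\Delta(t)\big)D+O(b),\qquad|\Delta|\le C(r'+1/M)\le r_0.
$$

Also $|D|<r'$ at all sufficiently early times, by (6). On the maximal half-line where $|D|\le r'$, Lemma 4 and variation of constants from $-\infty$ give $|D|\le\Lambda b$, for a constant $\Lambda\ge1$. If $\Lambda b<r'$, that half-line is all of $\mathbb R$.

By induction, for large $M$ all differences are at most $C\Lambda^Ne^{-MN}\le C/M$. So (6) also holds for the actual solution.

Finally, choose $M$ so large that (6) implies $\varepsilon$-calmness and $|v_n(t)-U(\eta t)|\le\varepsilon/2$. Choose $x_0$ with $U(-x_0)\le v_-+\varepsilon/2$ and $U(x_0)\ge v_+-\varepsilon/2$. The transition time is at most $2x_0/\eta=2x_0MN\lambda^N$. ∎

## Appendix C: Proof for Theorem 3

We show that a suitably weighted acceleration can be nearly maximal only close to the tail of the platoon or the ends of $J$. Approximate logarithmic convexity excludes the interior of the platoon. The spacing of the updates excludes its head.

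The hypothesis persists for a slightly larger $\gamma$. It therefore suffices to prove the bound with $e^{-\gamma N+2\sqrt{\gamma N}}$ in place of $e^{-\gamma N}$.

### 1) Two filter estimates

Write $\langle t\rangle=1+|t|$ and $\|g\|_*=\operatorname{ess\,sup}\langle t\rangle^{-10}|g(t)|$. If a symbol $\Theta(\omega)$ is the Fourier transform of a measure $\zeta$, write $\Theta g=\zeta*g$ and $[\Theta]=\int\langle t\rangle^{10}d|\zeta|$. The inequality $\langle t+t'\rangle\le\langle t\rangle\langle t'\rangle$, Cauchy–Schwarz and Plancherel give

$$
\|\Theta g\|_*\le[\Theta]\,\|g\|_*,\qquad[\Theta]\le C\sum_{l=0}^{11}\|\partial_\omega^l\Theta\|_{L^2}.\tag{7}
$$

**Lemma 7 (Frequency splitting).** Let $w\in I_{r_0}$ be real, $0\le\sigma\le\gamma$, $H=e^{-\sigma}G_w$ and $R\ge1$. There is a smooth compactly supported symbol $P$ with

$$
[PH^{-j}]+[(1-P)H^j]\le CR^{11}\qquad(0\le j\le R).
$$

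If $\Theta$ is smooth with compact support on which $|H|\ge1$, then $[\Theta H^{-j}]\le C_\Theta R^{11}$ for $0\le j\le2R$.

*Proof.* Take a smooth $\chi$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[0,\infty)$. Put $P=\chi(R(|H|^2-1))$. The function $H$ and its derivatives are $O(1/\langle\omega\rangle)$.

The support of $P$ lies in a fixed bounded interval. There $|H|^2\ge1-1/(2R)$, so $|H|^{-j}\le C$. On the support of $1-P$ we have $|H|\le1$. Each differentiation costs at most a factor $CR$. For $j\ge1$, every term in a derivative of $(1-P)H^j$ retains a factor $O(1/\langle\omega\rangle)$.

Now apply (7), using $[1-P]\le1+[P]$ when $j=0$. The claim for $\Theta$ follows in the same way. ∎

**Lemma 8 (The amplified band detects every update).** There is a smooth symbol $Q$ supported in $\Omega$ with the following property. Let $\nu$ have finitely many atoms, of masses $c_k$ at times $\theta_k$ at least $\delta$ apart. In case (b), suppose also that $c_k\ge0$ and $\theta_k-\theta_j\in\delta\mathbb Z$. Then

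$$
\max_k\langle\theta_k\rangle^{-10}|c_k|\le C\|Q\nu\|_*.
$$

*Proof.* Let $\omega_0$ be the midpoint of $\Omega$. Take a Schwartz function $\varphi$ with $0\le\varphi\le1=\varphi(0)$ whose Fourier transform is supported sufficiently near $0$. We take $Q=\hat K$ for a kernel $K$ chosen as follows.

In case (b), let $K(t)=e^{i\omega_0t}\varphi(t)$. Then $(K*\nu)(\theta_k)=\sum_jc_j\varphi(\theta_k-\theta_j)\ge c_k$.

In case (a), choose $\delta'<\delta$ with $2\pi/\delta'<|\Omega|$, and let

$$
K(t)=e^{i\omega_0t}\varphi(t)\,\frac{\cos(\pi t/\delta')}{1-4t^2/\delta'^2}.
$$

The last factor is Ingham's kernel. Its transform is a multiple of $\cos(\delta'\omega/2)\mathbf 1_{|\omega|\le\pi/\delta'}$, so $Q$ is smooth and supported in $\Omega$. We have $K(0)=1$ and

$$
2\sum_{l\ge1}\sup_{|t|\ge l\delta}|K(t)|<2\sum_{l\ge1}\frac1{4l^2-1}=1.
$$

Since $K$ decays rapidly, dominated convergence gives a weight $W(t)=(1+|t|/L_0)^{10}$, with $L_0$ large, such that

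$$
\vartheta:=2\sum_{l\ge1}\sup_{|t|\ge l\delta}W(t)|K(t)|<1.
$$

Choose $k$ maximizing $|c_k|/W(\theta_k)$. Then $|c_j|\le|c_k|W(\theta_j-\theta_k)$ for all $j$, so $|(K*\nu)(\theta_k)|\ge(1-\vartheta)|c_k|$. The weights $W(t)$ and $\langle t\rangle^{10}$ are comparable, which proves the claim. ∎

### 2) Choosing an extremal point

Put $a_n=\dot v_n$, with $a_0=(u-v_0)/\tau$. Calmness gives $|a_n|\le C\varepsilon\le1$ on $J$.

Let $\psi(m)=m-2\sqrt m$ for $m\ge4$. Then $\psi(4)=0$, $\frac12\le\psi'<1$ and $\psi''(m)=\frac12m^{-3/2}$. Define $m_n(t)\in[4,\infty]$ by

$$
|a_n(t)|=e^{-\psi(m_n(t))}.
$$

Since $m_n(t)\ge\log(1/(C\varepsilon))$, all these numbers are as large as we wish when $\varepsilon_0$ is small.

Fix $t_0\in J$ and let $L=\operatorname{dist}(t_0,\partial J)$. We claim that

$$
m_0(t_0)\ge\min\{\gamma N,\ 4\log\langle L\rangle\}-1.\tag{8}
$$

Suppose not. Choose $(n_*,t_*)\in\{0,\dots,N\}\times J$ at which

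$$
\Phi(n,t)=m_n(t)+\gamma n+4\log\langle t-t_0\rangle
$$

is within $1$ of its infimum. Then $\Phi(n_*,t_*)<\min\{\gamma N,4\log\langle L\rangle\}$. Translate time so that $t_*=0$, and put

$$
m=m_{n_*}(0),\qquad\alpha=e^{-\psi(m)},\qquad\sigma=\gamma\psi'(m),\qquad R=\lceil m^{7/8}\rceil,\qquad R_1=\min\{R,n_*\}.
$$

Since $m+\gamma n_*<\gamma N$ and $m$ is large, $n_*+R\le N$. If $t$ is not in the interior of $J$, then $\langle L\rangle\le\langle t\rangle\langle t_0\rangle$. The bound $\Phi(n_*,0)<4\log\langle L\rangle$ therefore gives

$$
\langle t\rangle^4\ge e^m\ge1/\alpha\qquad(t\notin\operatorname{int}J).\tag{9}
$$

In particular, $0$ is in the interior of $J$.

For $-R_1\le j\le R$ and $t\in J$, near-minimality gives $m_{n_*+j}(t)\ge m-\gamma j-1-4\log\langle t\rangle$. The function $\psi$ is increasing and 1-Lipschitz, and $4\le m-\gamma j\le2m$. Expanding $\psi(m-\gamma j)$ to second order yields

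$$
|a_{n_*+j}(t)|\le e\,\alpha\,e^{\sigma j}\exp\!\Big(-\frac{\gamma^2j^2}{12\,m^{3/2}}\Big)\langle t\rangle^4.\tag{10}
$$

Extend all speeds and gaps outside $J$ by their endpoint values. Then $a_n=0$ outside $J$, and (10) holds on $\mathbb R$.

### 3) Linearizing near that point

Put $n_1=n_*-R_1$, $w=v_{n_1}(0)$ and $\beta=\alpha e^{\gamma R}$. For $n_1<n\le n_*+R$, let $Z_n=X_n-E(v_{n-1})$. On $J$, calmness gives $|Z_n|\le C\varepsilon$ and

$$
\dot Z_n=\big(A(v_{n-1})+O(\varepsilon)\big)Z_n-E'(v_{n-1})\,a_{n-1}.
$$

Let $t_-$ be the left endpoint of $J$. By Lemma 4, (9) and (10), for $t\in J$,

$$
|Z_n(t)|\le Ce^{-\kappa(t-t_-)}+C\int_{t_-}^te^{-\kappa(t-t')}|a_{n-1}(t')|\,dt'\le C\beta\langle t\rangle^4.
$$

Integrating (10) gives $|v_{n_1}(t)-w|\le C\beta\langle t\rangle^5$. Adding at most $2R$ relative speeds, each a component of some $Z_n$, we get

$$
|X_n-E(w)|+|v_{n-1}-w|\le CR\beta\langle t\rangle^5\quad\text{on }J.
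$$

Consequently, almost everywhere on $\mathbb R$,

$$
\dot X_n=A(w)(X_n-E(w))+B(w)(v_{n-1}-w)+y_n,\qquad\|y_n\|_*\le CR^2\beta^2.
$$

On $J$ this is Taylor's estimate on a fixed compact set of calm states. Outside $J$ it follows from $|y_n|\le C$ and (9).

The function $X_n$ is bounded and $A(w)$ is Hurwitz. Hence $X_n-E(w)$ is the convolution of the last two terms with $e^{A(w)t}\mathbf 1_{t>0}$. Differentiating the speed component gives

$$
\|a_n-G_wa_{n-1}\|_*\le CR^2\beta^2.
$$

Normalize by setting $g_j=\alpha^{-1}e^{-\sigma j}a_{n_*+j}$, $H=e^{-\sigma}G_w$ and $\xi=\exp(-\gamma^2m^{1/4}/12)$. For large $m$ and $-R_1<j\le R$,

$$
g_j=Hg_{j-1}+b_j,\qquad\|b_j\|_*\le CR^2\alpha e^{3\gamma R}\le\xi.\tag{11}
$$

By (10), $\|g_R\|_*\le e\xi$. By right continuity at $0$, $\|g_0\|_*\ge|g_0(0)|=1$.

Let $\Theta$ be a smooth symbol with compact support on which $H\ne0$. Iterating (11) gives, for $-R_1\le l\le0$,

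$$
\Theta g_l=\Theta H^{-(R-l)}g_R-\sum_{j=l+1}^R\Theta H^{-(j-l)}b_j.\tag{12}
$$

### 4) The front of the window

We show that

$$
\|g_{-R_1}\|_*\le CR^{12}\xi.\tag{13}
$$

If $R_1=R$, this follows from (10). Otherwise $n_1=0$, so $w\in I'$ and $|H|\ge1$ on $\Omega$.

Let $\nu$ be the measure of jumps of $u$ in the interior of $J$. In distributions,

$$
\tau\dot a_0+a_0=\nu+\nu_\partial,
$$

where $\nu_\partial$ consists of two bounded masses at the endpoints of $J$. Put $\mathcal L=(1+i\omega\tau)^{-1}$, so that $a_0=\mathcal L\nu+\mathcal L\nu_\partial$. The kernel of $\mathcal L$ is bounded and decays exponentially. Hence (9) gives $\|\mathcal L\nu_\partial\|_*\le C\alpha^2$, while the spacing of the jumps and Lemma 8 give $\|\mathcal L\nu\|_*\le C\|Q\nu\|_*$.

With $\Theta=(1+i\omega\tau)Q$ we have $Q\nu=\Theta(a_0-\mathcal L\nu_\partial)$. Therefore

$$
\|a_0\|_*\le C\|\Theta a_0\|_*+C\alpha^2,
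\qquad\text{and so}\qquad
\|g_{-R_1}\|_*\le C\|\Theta g_{-R_1}\|_*+C\alpha e^{\gamma R}.
$$

Apply (12) with $l=-R_1$, together with Lemma 7. This proves (13).

### 5) The contradiction

Take $P$ from Lemma 7. Equation (12) with $l=0$ gives $\|Pg_0\|_*\le CR^{12}\xi$. Iterating (11) forward gives

$$
(1-P)g_0=(1-P)H^{R_1}g_{-R_1}+\sum_{j=0}^{R_1-1}(1-P)H^jb_{-j}.
$$

By (13) and Lemma 7, this has norm at most $CR^{23}\xi$. Hence

$$
1\le\|g_0\|_*\le C\lceil m^{7/8}\rceil^{23}\exp(-\gamma^2m^{1/4}/12),
$$

which is false for large $m$. This proves (8).

Finally, $\psi(m)\ge m/2-2$ and $|a_0|\le C\varepsilon$. Thus (8) implies

$$
|a_0(t_0)|\le Ce^{-\gamma N+2\sqrt{\gamma N}}+C\min\{\varepsilon,\langle L\rangle^{-2}\}.
$$

The last term has integral at most $C\sqrt\varepsilon$ over $t_0\in J$. ∎

## Appendix D: Proof for Theorem 1

*Upper bounds.* If $\delta\le\bar\delta<\delta^*$ and $k\ge1$, then $2\pi k/\delta\ge2\pi/\bar\delta>\omega^*$. On these frequencies $|G_w|$ is bounded by a constant less than $1$, by compactness and decay at infinity. Apply Theorem 2 with $\mathcal D=(0,\bar\delta]$ and $\lambda=1$. For part 3, take $\mathcal D=\{\delta\}$ and $\gamma^\uparrow(\delta)<\log\lambda<\gamma'$.

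*Lower bound for an AV.* During the transition, $\sum_{n=1}^Ns_n$ increases by at least $N(S(v_+)-S(v_-)-C\varepsilon)$. Its derivative is $v_0-v_N\le v_+-v_-+2\varepsilon$. Since $S'=-F_v/F_s>0$, we get $T_N^{\rm AV}\ge cN$ for small $\varepsilon$.

*Exponential lower bounds.* If $0<\gamma<\underline\gamma(\delta)$, continuity provides intervals $I'\subset(v_-,v_+)$ and $\Omega$ as in Theorem 3(a). If $0<\gamma<\gamma^\uparrow(\delta)$, it provides such intervals for Theorem 3(b).

For small $\varepsilon$, a transition of length $T$ contains an interval $J$ on which $v_0$ stays in $I'$ and passes from one endpoint of $I'$ to the other. Theorem 3 gives

$$
|I'|\le C\sqrt\varepsilon+CTe^{-\gamma N}.
$$

When $C\sqrt\varepsilon\le|I'|/2$, this yields $T\ge ce^{\gamma N}$. ∎

## References

[1] R. E. Stern *et al.*, "Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments," *Transp. Res. C*, vol. 89, 2018.

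[2] M. Sridhar and C. Wu, "Piecewise constant policies for human-compatible congestion mitigation," *Proc. IEEE ITSC*, 2021.

[3] J.-H. Cho, S. Li, J. Kim, and C. Wu, "Temporal transfer learning for traffic optimization with coarse-grained advisory autonomy," arXiv:2312.09436.

[4] S. Li, R. Dong, and C. Wu, "Integrated analysis of coarse-grained guidance for traffic flow stability," arXiv:2301.04043.

[5] J.-H. Cho, H. Zhang, S. Du, R. Dong, and C. Wu, "Formalizing and estimating task-space complexity for zero-shot generalization," arXiv:2606.20967.

[6] Y. Zheng, J. Wang, and K. Li, "Smoothing traffic flow via control of autonomous vehicles," *IEEE Internet Things J.*, vol. 7, 2020.

[7] A. Hayat, B. Piccoli, and S. Truong, "Dissipation of traffic jams using a single autonomous vehicle on a ring road," *SIAM J. Appl. Math.*, vol. 83, 2023.

[8] R. E. Wilson and J. A. Ward, "Car-following models: Fifty years of linear stability analysis – a mathematical perspective," *Transp. Plan. Technol.*, vol. 34, 2011.

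[9] R. Nishi, "Theoretical conditions for restricting secondary jams in jam-absorption driving scenarios," arXiv:1902.01335.

[10] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

[11] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I," *Differential Equations*, vol. 23, 1987.

[12] W. Walter, "An elementary proof of the Cauchy–Kowalevsky theorem," *Amer. Math. Monthly*, vol. 92, 1985.

[13] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.

[14] S. Agmon and L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," *Comm. Pure Appl. Math.*, vol. 20, 1967.

[15] M. Treiber, A. Hennecke, and D. Helbing, "Congested traffic states in empirical observations and microscopic simulations," *Phys. Rev. E*, vol. 62, 2000.

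[16] C. A. Desoer, "Slowly varying system $\dot x=A(t)x$," *IEEE Trans. Autom. Control*, vol. 14, 1969.
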